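# LOCAL CONVERGENCE OF NONSQUARE DFP, BFGS, AND FIXED-SCALE SECANT UPDATE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourji and Walker proved local convergence of quasi-Newton iterations for a system $F(x,\lambda)=0$ when the parameters converge at least linearly and the nonsquare update is least-change in a fixed norm. They left open the case of their DFP and BFGS updates. That case is settled here for $p$-Hölder $F'$, symmetric positive-definite $F_x$, and a sufficiently accurate starting point and matrix. In particular, the iterates converge q-superlinearly if the parameters do. For both kinds of update, the linear rate of the parameters is replaced by a small sum of $2p$th powers of their errors. If the hypotheses hold along the solution set, a small sum of $p$th powers of their increments also suffices. Examples show that neither exponent can be increased.

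**Key words.** least-change secant updates, DFP update, BFGS update, parameter-dependent systems, superlinear convergence

**AMS(MOS) subject classifications.** 65H10, 90C53

## 1. Introduction.

Continuation methods and implicit integration methods give rise to nonlinear systems of the form

$$F(x,\lambda)=0,\qquad F:\mathbf R^n\times\mathbf R^m\to\mathbf R^n, \tag{1.1}$$

in which the parameter $\lambda$ changes while the system is being solved. A quasi-Newton method for (1.1) carries an approximation $\bar B_k=[B_k,C_k]$ of $F'=[F_x,F_\lambda]$. Given the next parameter value, it computes

$$x_{k+1}=x_k-B_k^{-1}\{F(x_k,\lambda_k)+C_k(\lambda_{k+1}-\lambda_k)\} \tag{1.2}$$

and then updates $\bar B_k$, or an inverse counterpart of it, using secant information.

Bourji and Walker [2] derived nonsquare versions of the standard updates for this purpose. Their main results [2, Theorems 4.1–4.4] give local linear convergence to a solution $(x_*,\lambda_*)$. The convergence is q-superlinear if that of $\lambda_k$ is and the Jacobian has the structure imposed on the updates. These results have two restrictions. First, the update must be least-change in a fixed norm. This excludes the Davidon–Fletcher–Powell (DFP) and Broyden–Fletcher–Goldfarb–Shanno (BFGS) updates, for which [2] sketches a theory only after modifying them to use additional values of $F_\lambda$. Second, $\lambda_k$ must converge r-linearly or q-linearly.

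In this paper we remove both restrictions, keeping the local setting. In §2 we give a potential function for the unmodified DFP and BFGS updates. In §3 we use it to extend the convergence theory to these updates when $F_x$ is symmetric positive definite at the solution. For all of the updates, with $F'$ Hölder continuous of exponent $p$, it is enough that $\sum|\lambda_k-\lambda_*|^{2p}$ be small. If the hypotheses also hold at the nearby zeros of $F$, then $|\lambda_0-\lambda_*|^p+\sum|\lambda_{k+1}-\lambda_k|^p$ may be small instead, and the two conditions may be mixed. For $p=1$ this admits monotone scalar sequences that converge arbitrarily slowly. In §4 we show that larger exponents allow the iterations to break down, and that no norm has the bounded deterioration property of [2] for the DFP and BFGS updates. Technical arguments are collected in the Appendix.

The work closest to ours, after [2], concerns underdetermined systems. Walker and Watson [15], Martínez [11], and Vater and Borzì [13] prove local convergence of secant methods in which the whole step is determined by the residual. Liu and Luo [10] obtain explicit rates for randomized updates of a square Gram matrix, using Jacobian-vector products. Wagner and Todd [14] derive rank-three updates of a rectangular projected Hessian with a symmetric block, and prove superlinear convergence for one of them in constrained optimization. To our knowledge, none of this work covers the DFP and BFGS updates of [2].

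Several of our tools are borrowed. The outline of the analysis is that of Broyden, Dennis, and Moré [3], Dennis and Moré [5], and Dennis and Walker [6]. The trace and log-determinant part of our potential is due to Byrd and Nocedal [4]. It is known that such potentials tolerate square-summable secant errors in the square case; see, e.g., An [1]. The passage from square summability to rates of the form $(c/k)^{k/2}$ appears in [7], [9], [12]. In §4 we rotate a vector by many projections at small angles, a familiar device in the study of products of projections [8].

Our notation largely follows [2]. We set $\bar n=n+m$, and bars mark vectors in $\mathbf R^{\bar n}$ and matrices in $\mathbf R^{n\times\bar n}$. We write $|\cdot|$ for given norms on $\mathbf R^n$ and $\mathbf R^m$, for the norm $|(x,\lambda)|=|x|+|\lambda|$, and for the induced matrix norms. The Euclidean and Frobenius norms are $|\cdot|_2$ and $\|\cdot\|_F$. Distances and orthogonal projections $P$ in $\mathbf R^{n\times\bar n}$ refer to a given inner-product norm $\|\cdot\|$. The letter $c$ denotes positive constants that may change from line to line but do not depend on $k$, the starting data, or the parameter sequence.

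## 2. Fixed-scale and rescaled updates.

An update takes a matrix $\bar M=[M,N]$, with $M$ square, and data $\bar u=(u,t)\in\mathbf R^{\bar n}$ and $w\in\mathbf R^n$. Suppose that a step $\bar s=(s,t)$ has produced a change $y$ in $F$, or an approximation of that change. A *direct* update uses $(\bar M,\bar u,w)=(\bar B,\bar s,y)$. An *inverse* update uses $(\bar M,\bar u,w)=(\bar K,\bar y,s)$, where $\bar y=(y,t)$ and $\bar K=[K,L]$ approximates $[F_x^{-1},-F_x^{-1}F_\lambda]$.

Let $\mathbf A\subseteq\mathbf R^{n\times\bar n}$ be an affine subspace with parallel subspace $\mathbf S$. Let $\mathbf M(w,\bar u)$ consist of the elements of $\mathbf A$ nearest to $\{\bar G:\bar G\bar u=w\}$, or of all of $\mathbf A$ if that set is empty. Then $\mathbf M(w,\bar u)$ is an affine subspace parallel to $\mathbf S_{\bar u}=\{\bar G\in\mathbf S:\bar G\bar u=0\}$ [2, §2].

*The fixed-scale update.* This is $\bar M_+=P_{\mathbf M(w,\bar u)}\bar M$. It includes the first and second Broyden, Powell symmetric Broyden, sparse Broyden, and Greenstadt updates of [2].

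*The rescaled update.* Here $\mathbf A=\mathbf A_{\rm sym}=\{[M,N]:M=M^T\}$ and $\bar M\in\mathbf A$. Set

$$\begin{gathered}g=w-\bar M\bar u,\qquad v=w-Nt,\\ d_1=u^Tv+t^Tt,\qquad d_2=u^Tv+2t^Tt,\qquad z=\frac1{d_2}\Big(g-\frac{u^Tg}{2d_1}\,v\Big),\end{gathered}\tag{2.1}$$

and

$$\bar M_+=\bar M+[\,zv^T+vz^T,\;2zt^T\,]. \tag{2.2}$$

If $\bar u=0$, we take $\bar M_+=\bar M$. The direct form of (2.2) is the DFP update [2, (3.1.10)], and the inverse form is the BFGS update [2, (3.2.2)]. These formulas were derived in [2] under the assumption $u^Tv>0$. We use them whatever the sign of $u^Tv$, and will prove that $d_1,d_2>0$ along the iterations.

Since $u^Tz=u^Tg/(2d_1)$, we have

$$(\bar M_+-\bar M)\bar u=d_2z+(u^Tz)v=g, \tag{2.3}$$

that is, $\bar M_+\bar u=w$. This calculation remains valid with $v$ replaced by $u$, in which case $d_2\ge d_1=|\bar u|_2^2$. Using that correction for $\mathbf A_{\rm sym}$, and $g\bar u^T/\bar u^T\bar u$ for $\mathbf R^{n\times\bar n}$, we find for either of these choices of $\mathbf A$ that

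$$c^{-1}\frac{|w-\bar T\bar u|}{|\bar u|}\le\operatorname{dist}(\bar T,\mathbf M(w,\bar u))\le c\,\frac{|w-\bar T\bar u|}{|\bar u|},\qquad \bar T\in\mathbf A,\quad\bar u\ne0. \tag{2.4}$$

We measure the error relative to a *target* $\bar T=[T,U]\in\mathbf A$ by a potential $V$. For a fixed-scale update, $V(\bar M,\bar T)=\frac12\|\bar M-\bar T\|^2$. For the rescaled update, with $M$ and $T$ positive definite,

$$V(\bar M,\bar T)=\psi(T^{-1}M)+\tfrac12\operatorname{tr}\{(N-U)^TT^{-1}(N-U)\}, \tag{2.5}$$

where $\psi(X)=\operatorname{tr}X-\log\det X-n$.

The obstacle identified in [2] is that $v$ contains the error $(N-U)t$, which need not tend to zero relative to the step. The next lemma shows that this error cancels between the two parts of (2.5).

**LEMMA 2.1.** *Let $\bar M_+$ be given by (2.2), let $M$, $M_+$, and $T$ be symmetric positive definite, and set $f=w-\bar T\bar u$. Then*

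$$V(\bar M_+,\bar T)-V(\bar M,\bar T)=2z^TT^{-1}f-2z^TM^{-1}g+\psi(M^{-1}M_+)+2(t^Tt)\,z^TT^{-1}z. \tag{2.6}$$

*Proof.* The first term of (2.5) changes by

$$\operatorname{tr}\{(T^{-1}-M^{-1})(M_+-M)\}+\psi(M^{-1}M_+)=2z^T(T^{-1}-M^{-1})v+\psi(M^{-1}M_+).$$

The second changes by $2z^TT^{-1}(N-U)t+2(t^Tt)z^TT^{-1}z$. Add these and use $v+(N-U)t=Tu+f$ and $v=Mu+g$. The terms $\pm2z^Tu$ cancel, leaving (2.6). □

**LEMMA 2.2.** *Let $\bar T_*\in\mathbf A$, with positive-definite first block in the rescaled case. There are $c,\zeta_0>0$ and a ball $\mathbf D$ about $\bar T_*$, taken in $\mathbf A$ in the rescaled case and in $\mathbf R^{n\times\bar n}$ otherwise, such that for $\bar M\in\mathbf D$ and $\bar T,\bar T'\in\mathbf D\cap\mathbf A$,*

$$c^{-1}\|\bar M-\bar T\|^2\le V(\bar M,\bar T)\le c\|\bar M-\bar T\|^2,\qquad |V(\bar M,\bar T')-V(\bar M,\bar T)|\le c\|\bar T'-\bar T\|. \tag{2.7}$$

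*If also $\zeta=\operatorname{dist}(\bar T,\mathbf M(w,\bar u))\le\zeta_0$, then $\bar M_+$ is defined and*

$$\|\bar M_+-\bar M\|\le c(\|\bar M-\bar T\|+\zeta),\qquad V(\bar M_+,\bar T)\le V(\bar M,\bar T)-c^{-1}\theta^2+c\zeta^2, \tag{2.8}$$

*where $\theta=|(\bar M-\bar T)\bar u|/|\bar u|$, with $\theta=0$ if $\bar u=0$.*

*Proof.* The function $V$ is smooth near $(\bar T_*,\bar T_*)$. Also, $\psi(T^{-1}M)$ is the sum of $\kappa-1-\log\kappa$ over the eigenvalues $\kappa$ of $T^{-1/2}MT^{-1/2}$. These facts give (2.7).

For a fixed-scale update we argue as in [6]. Let $P$ project onto $\mathbf S_{\bar u}$, let $P^\perp=I-P$, and take $\bar G\in\mathbf M(w,\bar u)$. Then

$$\bar M_+-\bar T=P(\bar M-\bar T)+P^\perp(\bar G-\bar T),\qquad\|P^\perp(\bar G-\bar T)\|=\zeta.$$

This gives the first inequality of (2.8) and the identity

$$\|\bar M_+-\bar T\|^2=\|\bar M-\bar T\|^2-\|P^\perp(\bar M-\bar T)\|^2+\zeta^2.$$

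Since $P(\bar M-\bar T)$ annihilates $\bar u$, we have $\theta\le c\|P^\perp(\bar M-\bar T)\|$, and the second inequality follows.

For the rescaled update we may assume $\bar u\neq0$. The substitution

$$[M,N]\mapsto[T^{-1/2}MT^{-1/2},\,T^{-1/2}N],\qquad u\mapsto T^{1/2}u,\qquad w\mapsto T^{-1/2}w,$$

applied to the target as well, commutes with the update and preserves $V$. It distorts norms by factors that are bounded for $\bar T\in\mathbf D$. The update is also unchanged when $\bar u$ and $w$ are multiplied by a common nonzero scalar. We may therefore assume $T=I$ and $|\bar u|_2=1$. By (2.4), $|f|_2\le c\zeta$.

Set $\eta=\|\bar M-\bar T\|_F+|f|_2$, which is as small as we please if $\mathbf D$ and $\zeta_0$ are small. Then

$$g=f-(\bar M-\bar T)\bar u=O(\eta),\qquad v=u+f-(N-U)t=u+O(\eta),$$

and $d_2\ge d_1=1+O(\eta)$. Hence the update is defined, and $z$ and $\Delta=\bar M_+-\bar M$ are $O(|g|_2)$. In particular, $M_+$ is positive definite and the first inequality of (2.8) holds.

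For small symmetric $X$ we have $\psi(I+X)=\frac12\|X\|_F^2+O(\|X\|_F^3)$. Since $M=I+O(\eta)$, the last two terms of (2.6) add up to $\frac12\|\Delta\|_F^2+O(\eta|g|_2^2)$. Next, (2.2) and (2.3) give

$$\begin{aligned}\|\Delta\|_F^2&=2(v^Tv+2t^Tt)\,z^Tz+2(v^Tz)^2,\\ 2z^Tg&=2(u^Tv+2t^Tt)\,z^Tz+2(u^Tz)(v^Tz).\end{aligned}$$

Therefore $2z^TM^{-1}g=\|\Delta\|_F^2+O(\eta|g|_2^2)$. By (2.3), $\|\Delta\|_F\ge|g|_2$. For small $\eta$, (2.6) now yields

$$V(\bar M_+,\bar T)-V(\bar M,\bar T)=-\tfrac12\|\Delta\|_F^2+2z^Tf+O(\eta|g|_2^2)\le-\tfrac14|g|_2^2+c|f|_2^2.$$

Finally, $|g|_2^2\ge\frac12|(\bar M-\bar T)\bar u|_2^2-|f|_2^2$, which completes the proof of (2.8). □

## 3. Local convergence of the iterations.

Suppose that $F$ is differentiable near a zero $\bar x_*=(x_*,\lambda_*)$, that $F'$ is continuous at $\bar x_*$, and that $F_x(\bar x_*)$ is invertible. By the mean value inequality,

$$F(\bar x_+)-F(\bar x)=F'(\bar x_*)(\bar x_+-\bar x)+o(|\bar x_+-\bar x|)\qquad\text{as }\bar x,\bar x_+\to\bar x_*. \tag{3.1}$$

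Thus $x\mapsto x-F_x(\bar x_*)^{-1}F(x,\lambda)$ is a contraction near $x_*$. It follows that the zeros of $F$ near $\bar x_*$ are the points $\bar\xi(\lambda)=(\xi(\lambda),\lambda)$ for a Lipschitz function $\xi$, and that

$$c^{-1}|x-\xi(\lambda)|\le|F(x,\lambda)|\le c|x-\xi(\lambda)|. \tag{3.2}$$

We work in a small open convex neighborhood $\Omega$ of $\bar x_*$ on which these statements hold and $F'$ and $F_x^{-1}$ are bounded.

**BASIC HYPOTHESIS.** *Let $F$ be as above. There are $p\in(0,1]$, $\gamma\ge0$, and a set $\Lambda\ni\lambda_*$ with $\bar\xi(\Lambda)\subseteq\Omega$ such that*

$$|F'(\bar x)-F'(\bar\xi(\mu))|\le\gamma|\bar x-\bar\xi(\mu)|^p,\qquad\bar x\in\Omega,\quad\mu\in\Lambda.$$

Let $\bar J(\mu)$ be the value at $\bar\xi(\mu)$ of $F'$ for direct updates, and of $[F_x^{-1},-F_x^{-1}F_\lambda]$ for inverse updates. Our targets are $\bar T(\mu)=P_{\mathbf A}\bar J(\mu)$. They satisfy $\|\bar T(\mu)-\bar T(\mu')\|\le c|\mu-\mu'|^p$ on $\Lambda$. As in [2], the vector $y$ for a step from $\bar x$ to $\bar x_+$ is chosen from a given nonempty set $\chi(\bar x,\bar x_+)$. We write

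$$\sigma_\mu(\bar x,\bar x_+)=\max\{|\bar x-\bar\xi(\mu)|,\,|\bar x_+-\bar\xi(\mu)|\}.$$

**SECANT HYPOTHESIS.** *There is an $\alpha\geq0$ such that for all $\bar x,\bar x_+\in\Omega$, $y\in\chi(\bar x,\bar x_+)$, and $\mu\in\Lambda$, the data of the update satisfy*

$$\operatorname{dist}(\bar T(\mu),\mathbf M(w,\bar u))\le\alpha\,\sigma_\mu(\bar x,\bar x_+)^p.$$

For $\Lambda=\{\lambda_*\}$ these are the conditions imposed in [2, Theorems 4.1 and 4.3].

The *standard choice* is $y=F(\bar x_+)-F(\bar x)$. For it, with $\bar s=\bar x_+-\bar x$,

$$|y-F'(\bar\xi(\mu))\bar s|\le\gamma\sigma_\mu^p|\bar s|. \tag{3.3}$$

In the inverse case, $s-\bar J(\mu)\bar y=F_x(\bar\xi(\mu))^{-1}\{F'(\bar\xi(\mu))\bar s-y\}$, and (3.1) gives $|\bar s|\le c|\bar y|\le c^2|\bar s|$ if $\Omega$ is small. By (2.4), the standard choice therefore satisfies the secant hypothesis in both cases if $\mathbf A=\mathbf R^{n\times\bar n}$. The same is true if $\mathbf A=\mathbf A_{\rm sym}$ and $F_x$ is symmetric on $\bar\xi(\Lambda)$. For direct updates it also suffices that $F'(\Omega)\subseteq\mathbf A$, since the mean of $F'$ over the step then belongs to $\mathbf M(y,\bar s)$.

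We begin with direct updates. Set $\bar x_k=(x_k,\lambda_k)$ and $\bar s_k=(s_k,t_k)=\bar x_{k+1}-\bar x_k$, and consider

$$\begin{aligned}x_{k+1}&=x_k-B_k^{-1}\{F(\bar x_k)+C_kt_k\},\\ y_k&\in\chi(\bar x_k,\bar x_{k+1}),\qquad\bar B_{k+1}=(\bar B_k)_+.\end{aligned}\tag{3.4}$$

The *tracking error* is $e_k=|x_k-\xi(\lambda_k)|$.

**THEOREM 3.1.** *Let the basic and secant hypotheses hold, and let $\bar B_*=[B_*,C_*]=\bar T(\lambda_*)$ satisfy $|I-B_*^{-1}F_x(\bar x_*)|\le r_x<1$. Let (3.4) use a fixed-scale update or the DFP update. In the DFP case assume that $B_*$ is positive definite and $B_0$ is symmetric. For each $r\in(r_x,1)$ there are $\epsilon_r,c>0$ with the following property. Suppose that for some sequence $\{\mu_k\}\subseteq\Lambda$, with $\mu_{-1}=\lambda_*$,*

$$\epsilon\equiv|x_0-x_*|^{2p}+\|\bar B_0-\bar B_*\|^2+\sum_{k=0}^\infty\big(|\lambda_k-\mu_k|^{2p}+|\mu_k-\mu_{k-1}|^p\big)\le\epsilon_r. \tag{3.5}$$

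*Then the iteration is well defined, $\lambda_k$ has a limit $\lambda_\infty$, and $\bar x_k\to\bar\xi(\lambda_\infty)$. For every $k$,*

$$\begin{aligned}|x_{k+1}-x_*|&\le r|x_k-x_*|+c(|\lambda_k-\lambda_*|+|\lambda_{k+1}-\lambda_*|),\\ e_{k+1}&\le re_k+c|t_k|.\end{aligned}\tag{3.6}$$

*Moreover, with $\theta_k=|(\bar B_k-\bar T(\mu_k))\bar s_k|/|\bar s_k|$, taken to be zero if $\bar s_k=0$,*

$$\sup_k|\bar x_k-\bar x_*|^{2p}+\sup_k\|\bar B_k-\bar B_*\|^2+\sum_{k=0}^\infty\theta_k^2\le c\epsilon. \tag{3.7}$$

*Remark.* The two conditions mentioned in §1 correspond to $\mu_k=\lambda_*$ and $\mu_k=\lambda_k$. A linearly convergent parameter sequence satisfies the first once enough initial terms are discarded, which is the role of the index $k_0$ in [2].

The rates in [2, Theorem 4.1] follow from (3.6), applied with some $r'<r$ in place of $r$. If $|\lambda_{k+1}-\lambda_*|\le r'|\lambda_k-\lambda_*|$, then the error contracts by the factor $r$ in the norm $|x|+\Gamma|\lambda|$, where $\Gamma=2c/(r-r')$. If $|\lambda_k-\lambda_*|\le\beta r^k$, then induction gives $|x_k-x_*|\le r^k\max\{|x_0-x_*|,\Gamma\beta\}$.

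*Proof.* This is the direct case of Theorem A.2. □

**THEOREM 3.2.** *In the setting of Theorem 3.1, there are $\omega_k\ge0$ with $\sum\omega_k^2\le c\epsilon$ for which the following hold. If $\mu_k=\lambda_*$ for all $k$, then*

$$\big|s_k+B_*^{-1}\{F(\bar x_k)+C_*t_k\}\big|\le\omega_k(e_k+|t_k|). \tag{3.8}$$

*If $\bar J(\mu)\in\mathbf A$ for all $\mu\in\Lambda$, then*

$$e_{k+1}\le\omega_k(e_k+|t_k|). \tag{3.9}$$

*Proof.* Set $\sigma_k=\sigma_{\mu_k}(\bar x_k,\bar x_{k+1})$. Theorem A.2 gives $\sum\sigma_k^{2p}\le c\epsilon$, so we may take $\omega_k=c(\theta_k+\sigma_k^p)$. By (3.2) and (3.7), $|\bar s_k|\le c(e_k+|t_k|)$. Since $\bar B_k\bar s_k=-F(\bar x_k)$, the vector in (3.8) is $B_*^{-1}(\bar B_*-\bar B_k)\bar s_k$, which proves (3.8). For (3.9), write

$$F(\bar x_{k+1})=\{F(\bar x_{k+1})-F(\bar x_k)-\bar J(\mu_k)\bar s_k\}-(\bar B_k-\bar J(\mu_k))\bar s_k$$

and use (3.2) and (3.3). □

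When the iterates converge q-linearly to $\bar x_*$, substituting (3.1) into (3.8) gives the limit relation of [2, Theorem 4.2]. Inequality (3.9) gives more precise information.

**COROLLARY 3.3.** *Suppose that the conclusions of Theorem 3.1 and inequality (3.9) hold.*

(i) *For $k\ge1$,*

$$e_k\le(c\epsilon/k)^{k/2}e_0+\sum_{j=1}^k(c\epsilon/j)^{j/2}|t_{k-j}|.$$

(ii) *If $|t_k|\le\tau_k$, where $\tau_k>0$ and $\tau_k/\tau_{k+1}$ is bounded, then $\sum(e_k/\tau_k)^2<\infty$.*

(iii) *If $\lambda_k\to\lambda_*$ and $|\lambda_{k+1}-\lambda_*|\le(r_\lambda+o(1))|\lambda_k-\lambda_*|$, then*

$$|\bar x_{k+1}-\bar x_*|_*\le(r_\lambda+o(1))|\bar x_k-\bar x_*|_*$$

*in the norm $|\bar x|_*=|F'(\bar x_*)\bar x|+|\lambda|$. In particular, the iterates converge q-superlinearly if the parameters do.*

*Proof.* By the arithmetic-geometric mean inequality, a product of $j$ of the $\omega_i$ with distinct indices is at most $(c\epsilon/j)^{j/2}$. Iterating (3.9) gives (i).

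For (ii), we have $e_{k+1}/\tau_{k+1}=O(\omega_k)(e_k/\tau_k+1)$. Since $\omega_k\to0$, the ratios $e_k/\tau_k$ are bounded, and then $e_{k+1}/\tau_{k+1}=O(\omega_k)$.

In (iii), $e_k+|t_k|=O(|\bar x_k-\bar x_*|)$. Hence $F(\bar x_{k+1})=o(|\bar x_k-\bar x_*|)$ and $|\bar x_{k+1}-\bar x_*|=O(|\bar x_k-\bar x_*|)$. By (3.1), $F'(\bar x_*)(\bar x_{k+1}-\bar x_*)=o(|\bar x_k-\bar x_*|)$, and the assertion follows. □

For example, take $p=m=1$, let $\Lambda$ be a neighborhood of $\lambda_*$, and let $\lambda_k=\lambda_*+1/\log(k+k_0)$ with $k_0$ large. Then (ii) gives $e_k=o(1/(k\log^2k))$, so the tracking error is of smaller order than a single parameter increment.

We turn to inverse updates, for which the iteration is

$$\begin{aligned}x_{k+1}&=x_k-K_kF(\bar x_k)+L_kt_k,\\ y_k&\in\chi(\bar x_k,\bar x_{k+1}),\qquad\bar K_{k+1}=(\bar K_k)_+.\end{aligned}\tag{3.10}$$

**THEOREM 3.4.** *Let the basic and secant hypotheses hold, and let $\bar K_*=[K_*,L_*]=\bar T(\lambda_*)$ satisfy $|I-K_*F_x(\bar x_*)|\le r_x<1$. Let (3.10) use a fixed-scale update or the BFGS update. In the BFGS case assume that $K_*$ is positive definite and $K_0$ is symmetric. Then the assertions of Theorem 3.1 hold for (3.10), with $\bar K$ in place of $\bar B$ and $\bar y_k=(y_k,t_k)$ in place of $\bar s_k$ in $\theta_k$. In addition, under (3.5):*

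(i) *if $\mu_k=\lambda_*$ for all $k$ and $|\bar K_*\bar y_k-s_k|=o(|\bar s_k|)$, then*

$$s_k=-K_*F(\bar x_k)+L_*t_k+o(e_k+|t_k|);$$

(ii) *if $\bar J(\mu)\in\mathbf A$ for all $\mu\in\Lambda$ and $y_k$ is the standard choice, then (3.9) holds with $\sum\omega_k^2\le c\epsilon$, and so does Corollary 3.3.*

*Proof.* The first assertion is the inverse case of Theorem A.2. As before, $|\bar s_k|\le c(e_k+|t_k|)$. The matrices $K_k^{-1}$ are bounded, and

$$K_k\{y_k+F(\bar x_k)\}=\bar K_k\bar y_k-s_k=(\bar K_k-\bar T(\mu_k))\bar y_k+\{\bar T(\mu_k)\bar y_k-s_k\}. \tag{3.11}$$

In (i), the assumption gives $|\bar y_k|=O(|\bar s_k|)$, since $K_*$ is invertible. Then (3.11) gives $y_k=-F(\bar x_k)+o(|\bar s_k|)$. Substitute this into $s_k=\bar K_*\bar y_k+o(|\bar s_k|)$.

In (ii), the left side of (3.11) is $K_kF(\bar x_{k+1})$. The right side has norm at most $c(\theta_k+\sigma_k^p)|\bar s_k|$, by (3.3) and the identity following it. Now use (3.2). □

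In particular, *if $F'$ is Hölder continuous at $\bar x_*$ and $F_x(\bar x_*)$ is symmetric positive definite, then the DFP and BFGS iterations of [2] with the standard choice of $y$ are locally q-superlinearly convergent whenever the parameters converge q-superlinearly.*

The theory also applies when the parameters are produced by the iteration itself.

**COROLLARY 3.5.** *Assume the hypotheses of Theorem 3.1 or 3.4, with $\Lambda$ a neighborhood of $\lambda_*$, $\bar J(\Lambda)\subseteq\mathbf A$, and the standard choice of $y$. Suppose that $t_k$ is chosen so that $|t_k|\le\beta|F(\bar x_k)|$ whenever $\bar x_k$ and the current matrix lie in fixed neighborhoods of $\bar x_*$ and $\bar T(\lambda_*)$. If the starting point and matrix are sufficiently near these values, then the iterates converge q-superlinearly to a zero of $F$.*

*Proof.* Let $\epsilon^{(j)}$ be the quantity (3.5) for the sequence $\lambda_0,\dots,\lambda_j,\lambda_j,\dots$, with $\mu_k$ equal to that sequence. By (3.2), (3.7), and (3.9), there is an $\epsilon'\le\epsilon_r$ such that $\epsilon^{(j)}\le\epsilon'$ implies $|t_k|\le c\beta e_k$ for $k\le j$ and $e_{k+1}\le e_k/2$ for $k<j$. In that case

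$$\epsilon^{(j+1)}\le\epsilon^{(0)}+\sum_{k=0}^\infty(c\beta2^{-k}e_0)^p.$$

For a sufficiently good start, the right side is at most $\epsilon'$ and $\lambda_{j+1}\in\Lambda$. By induction, the full sequence satisfies (3.5).

Thus $\bar x_k$ converges to a zero $\bar x_\infty$, with $e_{k+1}\le e_k/2$ and $e_{k+1}=o(e_k)$. Summing $|\bar s_j|\le ce_j$ over $j\ge k$ gives $|\bar x_k-\bar x_\infty|\le ce_k$. Conversely, $e_k\le c|\bar x_k-\bar x_\infty|$ because $\xi$ is Lipschitz. □

The normal flow step, which is the solution of $\bar B_k\bar s_k=-F(\bar x_k)$ of least Euclidean norm, satisfies the condition on $t_k$. In the inverse case we take $\bar B_k=[K_k^{-1},-K_k^{-1}L_k]$. Corollary 3.5 thus extends the q-superlinear convergence of the normal flow algorithm [15] to the DFP and BFGS updates.

## 4. Some counterexamples.

In this section $n=m=1$, $y$ is the standard choice, and $\|\cdot\|=\|\cdot\|_F$. The update is any one of the first Broyden, second Broyden, DFP, and BFGS updates, and $\bar M_k=[M_k,N_k]$ is the matrix it maintains. The two Broyden updates are $\bar M_+=\bar M+g\bar u^T/\bar u^T\bar u$. For $p\in(0,1]$, let

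$$F(\bar x)=x(1+|\bar x|_2^p),\qquad\bar x_*=0. \tag{4.1}$$

The derivative of $x|\bar x|_2^p$ is positively homogeneous of degree $p$ and smooth away from the origin, so $F'$ is $p$-Hölder. The hypotheses of §3 hold with $\xi=0$, $\bar T(0)=[1,0]$, and $\Lambda$ a neighborhood of zero.

**THEOREM 4.1.** *Let $F$ be given by (4.1), and let $q>p$ and $\epsilon>0$. There are $x_0$, $\bar M_0$, and a parameter sequence, with $\lambda_0=0$ and $\lambda_k=0$ for all large $k$, such that*

$$|x_0|+\|\bar M_0-[1,0]\|+\sum_k|\lambda_k|^{2q}+\sum_k|\lambda_{k+1}-\lambda_k|^q<\epsilon$$

*and the iteration breaks down. That is, at some step $M_{k+1}=0$ for a Broyden update, or $d_1=0$ with $\bar u_k\ne0$ for the DFP or BFGS update.*

*Remark.* Taking $\mu_k=0$ and $\mu_k=\lambda_k$ shows that neither exponent in the sum in (3.5) can be increased. The theorem does not assert failure for every sequence that violates (3.5).

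We first describe a limiting form of the iteration. For a *slope* $a\in[\frac12,2]$, put $W_a(\bar M)=V(\bar M,[a,0])^{1/2}$. Explicitly,

$$W_a^2=\tfrac12\{(M-a)^2+N^2\}\qquad\text{or}\qquad W_a^2=\frac Ma-\log\frac Ma-1+\frac{N^2}{2a}$$

for the Broyden and rescaled updates, respectively. In the latter case $M>0$ is understood. For $M\ne0$ and real $\tau$, set

$$\bar u(\tau)=\Big(-\frac{1+N\tau}{M},\,\tau\Big)\quad\text{(direct)},\qquad\bar u(\tau)=\Big(\frac{N\tau-M}{a},\,\tau\Big)\quad\text{(inverse)}. \tag{4.2}$$

Up to sign, these vectors take every direction but one, and the omitted direction is $(0,1)$ only if $N=0$.

A *turn* with slope $a$ and angle $\phi$ is the update of $\bar M$ with data $\bar u=(\sin\phi,\cos\phi)$ and $w=a\sin\phi$. It is *admissible* if the update is defined, $M$, $M_+$, and $g$ are nonzero, and $\bar u$ is parallel to some $\bar u(\tau)$. The next two lemmas are proved in the Appendix.

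**LEMMA 4.2.** *There are $\ell_0$ and $c$ with the following property. Let $a\in[\frac12,2]$, $\ell\ge\ell_0$, and $\bar G_0=[M,0]$, where $M\notin\{0,a\}$ and $W_a(\bar G_0)\le9$. Then there are $\ell$ successive admissible turns from $\bar G_0$, with $|\phi_j-j\pi/\ell|\le1/\ell$ and $\phi_\ell=\pi$, that produce matrices*

$$\bar G_j=[a,0]+\eta_j[\cos\phi_j,-\sin\phi_j],\qquad|W_a(\bar G_j)-W_a(\bar G_0)|\le\frac c\ell\,W_a(\bar G_0),$$

*in which every $\eta_j$ has the sign of $M-a$.*

We call this chain of turns a *reversal*. It carries $M$ to the other side of $a$ with almost no change in the potential.

Now fix $\rho\in(0,1)$. For $\mu\in\{0,\rho\}$, let $a(\mu)=1+\mu^p$ for direct updates and $a(\mu)=(1+\mu^p)^{-1}$ for inverse updates. A *state* is a pair $(\mu,\bar M)$ with $M\neq0$. A *move* is either an admissible turn with slope $a(\mu)$ or a *jump*. A jump is allowed when $N=0$ and $M\ne a(\mu)$. It exchanges the two values of $\mu$ and leaves $\bar M$ unchanged.

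**LEMMA 4.3.** *Consider $k$ successive moves from a state $(0,\bar M_0)$. For each small $x_0>0$ there are $\lambda_1,\dots,\lambda_k$ such that the iteration for (4.1), started from $(x_0,0)$ and $\bar M_0$, is defined for $k$ steps with all $x_j\ne0$. As $x_0\to0$, we have $x_j\to0$, and $(\lambda_j,\bar M_j)$ tends to the state after $j$ moves. If next $t_k=\tau F(\bar x_k)$ with $\tau$ fixed, then the data of the next update satisfy*

$$(\bar u_k,w_k)/F(\bar x_k)\to(\bar u(\tau),\,a\,u(\tau)), \tag{4.3}$$

*where $a$ and $\bar u(\tau)=(u(\tau),\tau)$ are those of the final state.*

*Proof of Theorem 4.1.* Let $\rho$ be small and set $h=|a(\rho)-a(0)|$, so that $\rho^p/2\le h\le\rho^p$. Constants in this proof are independent of $\rho$. Start from $\bar M_0=[2a(0)-a(\rho),0]$, and repeat a cycle consisting of a jump followed by a reversal. At the start of each cycle, $N=0$ and the current slope lies strictly between $M$ and the other slope. The jump therefore moves the slope a distance $h$ away from $M$.

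While $W\le8$, the entry $M$ stays in a fixed compact set, which is contained in $(0,\infty)$ in the rescaled case. On this set $W_a([M,0])$ is comparable to $|M-a|$, and the derivative of $W_a^2$ with respect to $a$ is $a-M$ or $(a-M)/a^2$. Hence a jump raises $W$ by an amount between $h/c_1$ and $c_1h$, for some constant $c_1$. Choose $\ell=\lceil c_2/h\rceil$, with $c_2$ so large that a reversal changes $W$ by at most $h/(2c_1)$.

After $O(1/h)$ cycles, $W$ reaches a value in $[7,8]$. Stop the last reversal at the angle nearest $\pi/2$. There $M=a+O(h)$ and $W\ge7-O(h)$, so $0<M<3$ and $|N|>6$. The number of moves made is $k=O(h^{-2})$, and $O(h^{-1})$ of them are jumps.

For a further update with $|\bar u|_2=1$ and $w=au$, let $\Phi(\bar u)$ be $M_+$ in the Broyden case and $d_1$ in the rescaled case. Thus

$$\Phi=M-u\{(M-a)u+Nt\}\qquad\text{or}\qquad\Phi=u(au-Nt)+t^2.$$

At $(1,0)$, $\Phi=a>0$. At $(1,\operatorname{sgn}N)/\sqrt2$, $\Phi$ equals $(a+M-|N|)/2$ or $(a+1-|N|)/2$, and is negative. Since $\Phi$ is even and continuous, it has opposite signs in the directions of $\bar u(\tau_1)$ and $\bar u(\tau_2)$ for some $\tau_1,\tau_2$.

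Apply Lemma 4.3 and take $t_k=\tau F(\bar x_k)$. By (4.3), for small $x_0$ the actual value of $M_{k+1}$ or $d_1$ has opposite signs at $\tau_1$ and $\tau_2$. We have $\bar u_k\ne0$ for every $\tau$, because at $\tau=0$ we have $s_k\ne0$ and $F$ is strictly increasing in $x$. The value therefore depends continuously on $\tau$ and vanishes at an intermediate point. Use that $\tau$, and set $\lambda_j=0$ for $j>k+1$.

As $x_0\to0$, each $\lambda_j$ tends to $0$ or $\rho$. Each increment tends to zero, except at the jumps and possibly at the final return to zero. Hence

$$\limsup_{x_0\to0}\sum_j|\lambda_j|^{2q}\le c\rho^{2q-2p},\qquad\limsup_{x_0\to0}\sum_j|t_j|^q\le c\rho^{q-p}.$$

Also $\|\bar M_0-[1,0]\|=h$. Choose first $\rho$ and then $x_0$ sufficiently small. □

The same reversal shows that the DFP and BFGS updates lie outside the framework of [2, Appendix].

**PROPOSITION 4.4.** *Let $F(x,\lambda)=x$ and $\bar M_*=[1,0]$, and use the DFP or BFGS update. There is no norm $\|\cdot\|'$ for which an inequality*

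$$\|\bar M_+-\bar M_*\|'\le(1+\alpha_1\sigma^p)\|\bar M-\bar M_*\|'+\alpha_2\sigma^p,\qquad\sigma=\max\{|\bar x|,|\bar x_+|\},$$

*holds for all $(\bar x,\bar x_+,\bar M)$ near $(0,0,\bar M_*)$.*

*Proof.* Suppose that there were. Take $\bar x=0$ and let $\bar x_+\to0$ in a fixed direction. The update does not depend on the length of the step, so a turn with slope $1$ cannot increase $\|\bar M-\bar M_*\|'$ near $\bar M_*$.

For small $\eta>0$, a reversal leads from $[1-\eta,0]$ to some $[1+\eta',0]$ with $\eta'>0$, and stays within $O(\eta)$ of $\bar M_*$. As $\ell\to\infty$, we have $\psi(1+\eta')\to\psi(1-\eta)>\psi(1+\eta)$. Thus $\eta'>\eta$ for large $\ell$, and the error has increased in every norm. □

## Appendix.

We first complete the analysis of §3, assuming the hypotheses of Theorem 3.1 or 3.4 and fixing $r\in(r_x,1)$. Write $\bar M_k$ for the matrix being updated, and set $\bar T_*=\bar T(\lambda_*)$. Both iterations have the form $s_k=-K_kF(\bar x_k)+L_kt_k$, where $[K_k,L_k]=[B_k^{-1},-B_k^{-1}C_k]$ in the direct case. In both cases $[K_k,L_k]$ depends continuously on $\bar M_k$ near $\bar T_*$.

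**PROPOSITION A.1.** *There is a constant $c_1$ such that (3.6) holds at step $k$ with $c=c_1$ whenever $\bar x_k$, $\bar M_k$, and $\lambda_{k+1}$ are sufficiently near $\bar x_*$, $\bar T_*$, and $\lambda_*$.*

*Proof.* For $\mu$ near $\lambda_*$, (3.1) gives

$$\begin{aligned}x_{k+1}-\xi(\mu)={}&[I-K_kF_x(\bar x_*)](x_k-\xi(\mu))-K_kF_\lambda(\bar x_*)(\lambda_k-\mu)\\&+L_kt_k+o(|\bar x_k-\bar\xi(\mu)|).\end{aligned}$$

In sufficiently small neighborhoods, therefore,

$$|x_{k+1}-\xi(\mu)|\le r|x_k-\xi(\mu)|+c(|\lambda_k-\mu|+|\lambda_{k+1}-\mu|).$$

Taking $\mu=\lambda_*$ gives the first inequality. Taking $\mu=\lambda_k$ and using the Lipschitz continuity of $\xi$ gives the second. □

**THEOREM A.2.** *Let $\epsilon$ be defined by (3.5), with $\bar M_0-\bar T_*$ as the initial matrix error. If $\epsilon$ is sufficiently small, then the iteration is well defined, $\lambda_k\to\lambda_\infty$, $\bar x_k\to\bar\xi(\lambda_\infty)$, and (3.6) holds. Furthermore,*

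$$\sup_k|\bar x_k-\bar x_*|^{2p}+\sup_k\|\bar M_k-\bar T_*\|^2+\sum_k(\theta_k^2+\sigma_k^{2p})\le c\epsilon,$$

*where $\sigma_k=\sigma_{\mu_k}(\bar x_k,\bar x_{k+1})$ and $\theta_k$ is the quantity $\theta$ of Lemma 2.2 for step $k$ and target $\bar T(\mu_k)$.*

*Proof.* Assume $\epsilon\le1$, and set $\delta_k=|\lambda_k-\mu_k|$ and $\nu_k=|\mu_k-\mu_{k-1}|$. Since $p\le1$, we have $|\mu_k-\lambda_*|^p\le\sum\nu_j^p\le\epsilon$ and $\sum\nu_j<\infty$. Hence $\mu_k$ and $\lambda_k$ converge to a common limit. Since $|t_k|\le\delta_k+\nu_{k+1}+\delta_{k+1}$, we also have

$$\sup_k|\lambda_k-\lambda_*|^{2p}+\sup_k\|\bar T(\mu_k)-\bar T_*\|+e_0^{2p}+\sum_k|t_k|^{2p}\le c\epsilon.$$

Define majorants by $\hat e_0=e_0$ and $\hat e_{k+1}=r\hat e_k+c_1|t_k|$. With $r'=(1+r)/2$, we have $\hat e_{k+1}\le\max\{r'\hat e_k,c|t_k|\}$. Raising this to the power $2p$ and summing over finite ranges gives $\sum\hat e_k^{2p}\le c\epsilon$. Put

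$$\hat\sigma_k=c_2(\hat e_k+\hat e_{k+1}+\delta_k+|t_k|),$$

where $c_2$ depends only on the Lipschitz constant of $\xi$ and is chosen so that $e_k\le\hat e_k$ and $e_{k+1}\le\hat e_{k+1}$ imply $\sigma_k\le\hat\sigma_k$. Then $\sum\hat\sigma_k^{2p}\le c\epsilon$.

Let $\mathbf D$ and $\zeta_0$ be given by Lemma 2.2, let $c_0$ be the constant of that lemma, and set $V_k=V(\bar M_k,\bar T(\mu_k))$. For small $\epsilon$, $\bar M_0$ and all the targets lie in $\mathbf D$, and $V_0\le c\epsilon$. We prove by induction that $\bar x_k$ and $\bar M_k$ are defined, that $e_k\le\hat e_k$ and $\bar M_k\in\mathbf D$, and that

$$V_k+c_0^{-1}\sum_{j<k}\theta_j^2\le V_0+c_3\sum_{j<k}(\hat\sigma_j^{2p}+\nu_{j+1}^p). \tag{A.1}$$

Here $c_3$ is determined by $c_0$, $\alpha$, and the Hölder constant of $\bar T$.

The assertion holds for $k=0$. Suppose that it holds for $k$. The right side of (A.1) is at most $c\epsilon$, with $c$ independent of $k$. By (2.7) and the bounds above,

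$$\|\bar M_k-\bar T_*\|^2+|\bar x_k-\bar x_*|^{2p}\le c\epsilon.$$

Thus, for $\epsilon$ below a threshold independent of $k$, Proposition A.1 applies. It gives $e_{k+1}\le\hat e_{k+1}$, and so $\bar x_{k+1}\in\Omega$. By the secant hypothesis, the quantity $\zeta$ at step $k$ satisfies

$$\zeta\le\alpha\hat\sigma_k^p\le c\sqrt\epsilon\le\zeta_0.$$

By (2.8), $\bar M_{k+1}$ is defined and lies within $c\sqrt\epsilon$ of $\bar T_*$, hence in $\mathbf D$. Moreover,

$$V(\bar M_{k+1},\bar T(\mu_k))\le V_k-c_0^{-1}\theta_k^2+c_0\alpha^2\hat\sigma_k^{2p}.$$

By (2.7), changing the target to $\bar T(\mu_{k+1})$ adds at most $c\nu_{k+1}^p$. This proves (A.1) for $k+1$.

The stated bounds follow, and $e_k\le\hat e_k\to0$ gives convergence of the iterates. □

It remains to prove the two lemmas of §4.

*Proof of Lemma 4.2.* The set of pairs $(a,\bar M)$ with $a\in[\frac12,2]$ and $W_a(\bar M)\le10$ is compact. On it, $W_a(\bar M)$ is comparable to $\|\bar M-[a,0]\|$, and $M$ is bounded away from zero in the rescaled case. All estimates below are uniform on this set.

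Put $\phi_0=0$. For any angles within the stated bounds, $0<\phi_{j+1}-\phi_j\le6/\ell$. Suppose that $\bar G_j$ has the stated form and lies in the compact set. The next turn has

$$g=-\eta_j\sin(\phi_{j+1}-\phi_j)=O(|\eta_j|/\ell),\qquad g\ne0.$$

In the rescaled case, $d_2\ge d_1=Mu^2+t^2+ug$ is bounded away from zero for large $\ell$. In every case, then, the update is defined and $\bar G_{j+1}-\bar G_j=O(|g|)$. The secant equation shows that $\bar G_{j+1}$ has the stated form, with $\eta_{j+1}=\eta_j(1+O(1/\ell))$.

The change in $W_a^2$ is $-g^2/2$ for a Broyden update. For the rescaled update it is $O(g^2)$, by (2.6) with $f=0$. Each turn therefore multiplies $W_a^2$ by $1+O(\ell^{-2})$. For large $\ell$, induction keeps all $\ell$ matrices in the compact set and proves the assertions about $W_a$ and the signs.

We now choose the angles successively so that the turns are admissible. For $j+1<\ell$, at most one available value of $\phi_{j+1}$ gives the direction omitted by (4.2), and we avoid it. The angle $\phi_\ell=\pi$ does not give the omitted direction, since $\eta_{\ell-1}\sin\phi_{\ell-1}\ne0$.

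The first entries are positive in the rescaled case. For a Broyden update, the first entry of $\bar G_{j+1}$ is

$$a+\eta_j\cos(\phi_{j+1}-\phi_j)\cos\phi_{j+1}.$$

This is a nonconstant trigonometric polynomial in $\phi_{j+1}$, and for $j+1<\ell$ we avoid its finitely many zeros. The last turn has $u=0$ and leaves the first entry unchanged. □

*Proof of Lemma 4.3.* We use induction on $k$. Suppose that $x_k\ne0$ and $(x_k,\lambda_k,\bar M_k)\to(0,\mu,\bar M)$ as $x_0\to0$, and write $a=a(\mu)$. Then $F(\bar x_k)\ne0$.

If $t_k=\tau F(\bar x_k)$, then $s_k/F(\bar x_k)$ tends to $-(1+N\tau)/M$ in the direct case and to $N\tau-M$ in the inverse case. Since $F$ is continuously differentiable and $F'(0,\mu)=[1+\mu^p,0]$, the ratio $y_k/F(\bar x_k)$ tends to $1+\mu^p$ times that limit. This is (4.3).

If the next move is a turn, choose $\tau$ so that $\bar u(\tau)$ is parallel to its direction. Then $x_{k+1}\to0$ and $\lambda_{k+1}\to\mu$. The update is continuous where its denominators are nonzero, and is invariant under a common scaling of the data. Hence $\bar M_{k+1}$ tends to the result of the turn. The residual $w_k-\bar M_k\bar u_k$ equals $F(\bar x_{k+1})$ in the direct case and $-K_kF(\bar x_{k+1})$ in the inverse case. After division by $F(\bar x_k)$ it has a nonzero limit, by admissibility. Thus $x_{k+1}\ne0$.

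Suppose that the next move is a jump to $\mu'$. The point $x_{k+1}$ is an affine function of $\lambda_{k+1}$. At $\lambda_{k+1}=\lambda_k$ its value is $x_k(1-a/M+o(1))$ in the direct case and $x_k(1-M/a+o(1))$ in the inverse case, and is therefore nonzero. So at least one of the choices $\lambda_{k+1}=\mu'$ and $\lambda_{k+1}=\mu'+x_0$ gives $x_{k+1}\ne0$, and we make that choice.

Since $N_k\to0$, we have $s_k\to0$ and $y_k\to0$, while $t_k\to\mu'-\mu\ne0$. The limiting data are $\bar u=(0,\mu'-\mu)$ and $w=0$, for which the update is defined and $g=0$. Hence $(x_{k+1},\lambda_{k+1},\bar M_{k+1})\to(0,\mu',\bar M)$. □
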